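# Revealing capabilities in General Lotto games with unrestricted signals and many budget types

Claude

*Autonomous unpublished manuscript*

**Abstract.** When should a competitor tell an opponent something about its strength, and what should it say? Paarporn and Brown answered this for a General Lotto game with two budget types, assuming that a strong signaler never claims to be weak. We remove that assumption and allow any prior on budgets with compact support in $(0,\infty)$. We give closed-form conditions that are necessary for signaling to help. They are also sufficient whenever the opponent's optimal investment under the prior is unique, which holds for all but countably many investment costs. For two positive budgets we find an optimal policy in every instance. It may have the strong type feign weakness, and forbidding this can cost a factor approaching two. If the largest budget is at most $3.526\ldots$ times the smallest, a two-signal threshold policy is optimal for any number of types and every cost. This constant is best possible.

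## 1. Introduction

An adversary decides how much to invest in a conflict according to what it believes about its rival. A rival that can commit to a disclosure rule can influence this decision. Appearing strong may keep the adversary out, while appearing weak may lead it to arrive underprepared.

Paarporn and Brown [2022] modeled this situation with a General Lotto game. A signaler with a high or low budget commits to a noisy signal. The adversary observes the signal and buys resources, and the two then compete. Their main theorem determines when signaling helps, and the best policy, among policies in which the high type always reports "high". They left the unrestricted problem open, and reported computations suggesting that it has the same solution.

We solve the unrestricted problem and show that its solution can differ. We also go beyond two types. Throughout, the prior has compact support in $(0,\infty)$, and an indifferent adversary makes the smallest optimal investment. Our contributions are the following.

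- For every such prior, we give explicit necessary conditions for some policy to outperform silence. They are sufficient whenever the adversary's optimal investment under the prior is unique (Theorem 4.1).
- For two types, we give an optimal policy in all instances and determine when the earlier restriction loses value (Theorem 4.2).
- For any number of types, we prove that a threshold policy is optimal when the budgets lie within a factor $3.526\ldots$ of each other, or when investment is sufficiently costly. The factor is sharp (Theorem 4.3).
- Signaling at most doubles the signaler's payoff, and optimal policies can require arbitrarily many signals (Proposition 4.4).

**Related works:** The closest work is Paarporn and Brown [2022]. It rests on the two-type equilibrium analysis of Paarporn et al. [2021]. Disclosure in contests is also studied by Epstein and Mealem [2013] and Zhang and Zhou [2016], and public pre-commitments in Lotto games by Paarporn et al. [2024]. Recent work on deterrence considers commitment to costly signals of resolve [Sawada et al., 2026] and the information held by troops who may defect [Mott et al., 2026]. Those models differ from the one considered here.

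We use two established methods. One is concavification [Aumann and Maschler, 1995; Kamenica and Gentzkow, 2011]. The other is to certify optimality by assigning a price to each type [Dworczak and Martini, 2019; Dworczak and Kolotilin, 2019]. The first-order approach of Kolotilin et al. [2022] assumes a single-peaked receiver objective. Our adversary's objective can have several peaks, and comparing them is the main task below.

## 2. Preliminaries on General Lotto games

### 2.1 Complete information Lotto games

Players $\mathcal A$ and $\mathcal B$ contest $n$ battlefields with values $v_j>0$ and total value $\phi$. A player with budget $A$ chooses a random allocation in $\mathbb R^n_{\ge0}$ whose coordinates sum to at most $A$ in expectation. Each battlefield goes to the larger allocation, with ties going to $\mathcal A$. Equilibria are built from uniform distributions and atoms at zero [Hart, 2008; Kovenock and Roberson, 2021]. We use the same building blocks.

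### 2.2 Lotto games with asymmetric budget uncertainty

Now let $\mathcal A$'s budget be private and $\mathcal B$'s budget $B$ be public. Player $\mathcal A$ chooses a feasible random allocation for each type, measurably in the type. The game is constant-sum ex ante, and we take its value as $\mathcal A$'s payoff. Lemma 5.1 shows that the value exists, using the following classical result.

**Theorem 2.1** (Strassen [1965]; see Shaked and Shanthikumar [2007, Section 4.A]). *Let $Z$ and $a$ be nonnegative integrable random variables with $\mathbb E\min\{Z,u\}\le\mathbb E\min\{a,u\}$ for all $u\ge0$. Then they can be coupled so that $\mathbb E[Z\mid a]\le a$.*

## 3. The signaling General Lotto game

The budget of $\mathcal A$ has a commonly known distribution with compact support. The smallest and largest points of the support are $A_\ell>0$ and $A_h$.

**Stage 1:** Player $\mathcal A$ publicly commits to a policy $\sigma$, which is any Markov kernel from budgets to a standard Borel signal space. The budget and signal are drawn, and $\mathcal B$ forms its posterior.

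**Stage 2:** Player $\mathcal B$ publicly buys a budget $B\ge0$ at cost $cB$, where $c>0$. It maximizes its expected winnings net of this cost. As in Paarporn et al. [2021], it chooses the smallest maximizer.

**Stage 3:** The game of Section 2.2 is played under the posterior.

Let $\Pi(\sigma)$ be $\mathcal A$'s expected payoff and let $\Pi^*=\sup_\sigma\Pi(\sigma)$. A policy attaining $\Pi^*$ is *optimal*. Together with the Stage 2 rule, it forms a subgame perfect equilibrium (SPE).

**Definition 1.** Let $\Pi^{\rm ns}$ and $B^{\rm ns}$ be the payoff and investment under an uninformative policy. Signaling is *beneficial* if $\Pi^*>\Pi^{\rm ns}$.

**Definition 2.** With two types, $\Sigma_h$ is the class of policies with signals "high" and "low" in which the high type always sends "high". This is the class studied by Paarporn and Brown [2022].

We rescale budgets and investments as
$$a=\frac{cA}{2\phi},\qquad s=\frac{cB}{\phi}.$$
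Let $\mu$ be the prior on $a$ and $S$ its support. Write $\ell=\min S$ and $h=\max S$. For a belief $\nu$, define
$$w_\nu(s)=\int\min\{1,a/s\}\,d\nu(a),\qquad w_\nu(0)=1,\qquad L_\nu(s)=w_\nu(s)+s.$$
Let $T(\nu)$ be the smallest minimizer of $L_\nu$, and put $V(\nu)=w_\nu(T(\nu))$. Lemma 5.1 shows that under the belief $\nu$, player $\mathcal B$ chooses $s=T(\nu)$ and $\mathcal A$ earns $\phi V(\nu)$. We say that $\nu$ *deters* if $T(\nu)=0$.

## 4. Main results

Put $t=T(\mu)=cB^{\rm ns}/\phi$. If $t=0$, then $\mathcal A$ wins everything without signaling. For $t>0$, define
$$b=\sup\big(S\cap(0,t)\big),\qquad Q(y,r)=4(y-r)(2t-y)-(t-r)^2 .$$
For $y\le x+\frac14$, let $R(x,y)=2x+\sqrt{4x^2+x(1-4y)}$. This is the larger root $r$ of $r^2=x(1-4(y-r))$. When $b\le\frac14$, set
$$\rho_1=R(\ell,b),\qquad \rho_2=\sqrt{\ell\max\{4\ell,\,1-4(h-b)\}},\qquad \rho=\min\{\rho_1,\rho_2\}.$$
Finally, put $e=h-\frac14$. When $b\le\frac14$ and $h>\max\{t,\frac14\}$, set
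$$D=\begin{cases}4b(2t-b),& e\ge b,\\ e+(2t-h)m^*,& e<b,\end{cases}$$
where, for $e<b$,
$$m^*=\begin{cases}\dfrac{e}{h-b},& h\le2t,\\[2mm] \max\Big\{4e,\ \dfrac{e-4b_1(b_2-b_1)}{h-b_2}\Big\},& h>2t.\end{cases}$$
Here $b_1$ is the largest point of $S\cup\{0\}$ that is at most $e$, and $b_2$ is the smallest point of $S$ that is at least $e$.

**Theorem 4.1.** *Let $\mu$ have compact support in $(0,\infty)$, and suppose $t>0$. If signaling is beneficial, then at least one of the following holds:*

1. *$\mu([\frac14,t))>0$;*
2. *$b\le\frac14$ and $Q(b,\rho)>0$;*
3. *$b\le\frac14$, $h>\max\{t,\frac14\}$, and $D>t^2$.*

*Conversely, suppose one of these holds and $t$ is the only minimizer of $L_\mu$. Then a policy with at most three signals earns more than $\Pi^{\rm ns}$. For each budget distribution, the minimizer is unique for all but countably many $c$.*

Next consider two types, $\mu=(1-p)\delta_\ell+p\delta_h$. We may assume $\ell<\frac14$, since otherwise every belief deters. Identify a belief with the probability $q$ of type $h$, and write $\bar a(q)=\ell+q(h-\ell)$. Let $\hat h$ be the point of $[\sqrt\ell,\ell+\frac14]$ nearest to $h$, and define
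$$r_c=R(\ell,\hat h),\qquad q_c=1-\frac{r_c^2}{\ell},\qquad q_d=\max\Big\{1-4\ell,\ \frac{1/4-\ell}{h-\ell}\Big\}.$$

**Theorem 4.2.** *Suppose there are two types, with $0<\ell<\min\{h,\frac14\}$. Define $q_-$ and $q_+$ as follows.*

1. *If $h\ge\frac14$, put $\theta=1-q_d$ and $r_d=\theta+\sqrt{\theta(\theta-\ell)^+}$. Then*
$$q_-=\min\{q_c,\ (1-r_d^2/\ell)^+\},\qquad q_+=q_d .$$
2. *If $\sqrt\ell<h<\frac14$, put $V_c=q_c+r_c$ and $t_+=V_c+\sqrt{V_c^2-\bar a(q_c)}$. Then*
$$q_-=q_c,\qquad q_+=\min\{1,\ (t_+^2-\ell)/(h-\ell)\}.$$
3. *Otherwise, $q_-=q_+=0$.*

*Signaling is beneficial if and only if $q_-<p<q_+$. In that case an optimal policy is*
$$\sigma(\text{high}\mid h)=\frac{\omega q_+}{p},\qquad \sigma(\text{high}\mid \ell)=\frac{\omega(1-q_+)}{1-p},\qquad \omega=\frac{p-q_-}{q_+-q_-},$$
*and $\Sigma_h$ contains an optimal policy if and only if $q_-=0$.*

Return to a general prior. Let $\mu^\omega\le\mu$ be the measure of mass $\omega$ formed by the highest types, splitting an atom if necessary. Let $\omega^*$ be the largest $\omega\in[0,1]$ such that
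$$\int(s-a)^+\,d\mu^\omega\le\omega s^2\qquad\text{for all }s\ge0.\tag{1}$$
The *threshold policy* announces only whether the type belongs to the top part $\mu^{\omega^*}$. Let $z_*=0.2835\ldots$ be the real root of the increasing cubic
$$f(z)=4z^3-8z^2+9z-2 .$$

**Theorem 4.3.** *Let $\mu$ have compact support in $(0,\infty)$. If $\sqrt\ell\ge\min\{h,z_*\}$, then the threshold policy is optimal, and*
$$\Pi^*=\phi\left(\omega^*+\sqrt{(1-\omega^*)\int a\,d(\mu-\mu^{\omega^*})}\right).$$
*In particular, this holds when $c\ge2z_*^2\phi/A_\ell$. It also holds for every $c$ when $A_h/A_\ell\le1/z_*=3.526\ldots$. For each larger ratio, there is a two-type instance in which neither the threshold policy nor any policy in $\Sigma_h$ is optimal.*

**Proposition 4.4.** *For priors with compact support in $(0,\infty)$, the following hold.*

*(a) Always $\Pi^*\le\Pi^{\rm ns}+cB^{\rm ns}\le2\Pi^{\rm ns}$. There are two-type instances in which $\Pi^*/\max_{\Sigma_h}\Pi$ is arbitrarily close to $2$.*

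*(b) For each $N\ge2$, there is a prior with $N$ types for which every optimal policy uses at least $N-1$ signals. There is also a prior for which an optimal policy exists, but none uses countably many signals.*

*Discussion of main results:* The conditions of Theorem 4.1 correspond to three ways to gain. Under condition 1, some types could deter on their own and should be identified. Under condition 2, stronger types hide among the weakest, so the adversary invests less. Under condition 3, the strongest type protects weaker ones inside a deterring signal. Conditions 2 and 3 depend on the prior only through $t$ and at most five points of the support.

When $q_-=0$, Theorem 4.2 recovers the policy of Paarporn and Brown. Its second case has $c<\phi/(2A_h)$, where no policy in $\Sigma_h$ helps. For example, take $\phi=1$, $c=2$, $A_\ell=0.01$, $A_h=0.17$ and $p=0.4$. The best payoff in $\Sigma_h$ is $\Pi^{\rm ns}\approx0.272$. Here $q_-=0.36$ and $q_+=1$. The low type always reports "low", the high type does so with probability $27/32$, and $\Pi^*\approx0.438$.

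Thus the restricted and unrestricted solutions need not agree. By Theorem 4.3 they do agree for moderate budget ratios, including the ratio $2.4$ in Figure 2 of Paarporn and Brown [2022].

## 5. Analysis

We work backwards from Stage 3. A policy induces a random posterior $\nu$ with mean $\mu$, so each $\mu$-null set is null for almost every posterior. Conversely, any finite decomposition $\mu=\sum_i\omega_i\nu_i$ into beliefs is induced by sending signal $i$ with probability $\omega_i\,d\nu_i/d\mu$.

### 5.1 SPE investment level

**Lemma 5.1.** *Under the belief $\nu$, player $\mathcal B$ chooses $s=T(\nu)$ and player $\mathcal A$ earns $\phi V(\nu)$.*

*Proof.* A player can draw a scalar $Y$ and place $v_jY/\phi$ on battlefield $j$. Against this, an allocation $x$ performs like the scalar $\phi x_J/v_J$, where $\Pr(J=j)=v_j/\phi$. That scalar has mean $\sum_jx_j$. Guarantees in the one-battlefield game therefore carry over to $n$ battlefields.

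Measure resources in units of $2\phi/c$ and payoffs in units of $\phi$. The budgets become $a$ and $s/2$, and the investment cost becomes $s$. We claim that the Stage 3 value is $\breve w(s)$, where $\breve w$ is the greatest convex minorant of $w_\nu$. This is clear for $s=0$, so let $s>0$.

Player $\mathcal B$ can draw $\tilde s\ge0$ with mean $s$ and then allocate uniformly on $[0,\tilde s]$. An allocation $x$ wins with probability $\mathbb E\min\{1,x/\tilde s\}$, with the minimum read as $1$ when $\tilde s=0$. This is concave and nondecreasing in $x$. By Jensen's inequality, $\mathcal A$ earns at most $\mathbb E w_\nu(\tilde s)$. The infimum over $\tilde s$ is $\breve w(s)$.

For the reverse bound we may assume $\breve w(s)>0$. Let $u\mapsto\alpha-\kappa u$ support $\breve w$ at $s$. Since $w_\nu(0)=1$ and $w_\nu(u)\to0$ as $u\to\infty$, we have $0<\alpha\le1$ and $\kappa>0$. Let $Z\ge0$ satisfy $\Pr(Z>y)=(\alpha-2\kappa y)^+$ for $y\ge0$. For $u\le\alpha/(2\kappa)$,
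$$\mathbb E\min\{Z,u\}=u(\alpha-\kappa u)\le u\,w_\nu(u)=\int\min\{a,u\}\,d\nu .$$
For larger $u$ the left side is constant, so the inequality persists. By Theorem 2.1, each type $a$ can afford the conditional law of $Z$ given $a$. Against any $Y$ of mean at most $s/2$, this earns at least $\mathbb E[\alpha-2\kappa Y]\ge\breve w(s)$.

In Stage 2, $\mathcal B$ therefore minimizes $\breve w(s)+s$, the convex envelope of $L_\nu$. The function $L_\nu$ is continuous and $L_\nu(s)\ge s$. Hence the smallest minimizer of its envelope is $T(\nu)$, and the two functions agree there. ∎

The function $\min\{1,a/s\}$ is uniformly continuous on $S\times[0,1]$. So if $\nu_k\to\nu$ weakly on $S$, then $w_{\nu_k}\to w_\nu$ uniformly on $[0,1]$, and every limit point of $T(\nu_k)$ minimizes $L_\nu$. We call this the *continuity property*. It implies that $V$ is upper semicontinuous.

Call $r\ge0$ *stationary* for $\nu$ if $\int_{a\le r}a\,d\nu=r^2$. In that case $w_\nu(r)=r+m$, where $m=\nu((r,\infty))$. The next lemma concerns the inequality
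$$\int_E(a-r)\,d\nu\ \ge\ \tfrac14\nu(E)^2 .\tag{2}$$

**Lemma 5.2.** *Let $\nu$ be a belief on $[\ell,h]$, let $r\ge0$, and put $m=\nu((r,\infty))$.*

*(i) If $r$ minimizes $L_\nu$, then $r$ is stationary, $\nu(\{r\})=0$, and $2r+m\le1$. If also $r>0$, then $r^2\ge\ell(1-m)$ and $r\ge2\ell$.*

*(ii) If $r$ minimizes $L_\nu$, then (2) holds for every Borel set $E\subset(r,\infty)$. It is strict if the minimizer is unique and $\nu(E)>0$.*

*(iii) If $r$ is stationary and (2) holds for all intervals $E=(r,s)$, then $L_\nu(s)\ge L_\nu(r)$ for all $s>r$. If (2) is strict for all such intervals of positive mass, then $L_\nu(s)>L_\nu(r)$ for all $s>r$.*

*Proof.* Part (i) is clear for $r=0$. At $r>0$, the left and right derivatives of $L_\nu$ are $1-r^{-2}\int_{a<r}a\,d\nu$ and $1-r^{-2}\int_{a\le r}a\,d\nu$. At a minimizer the first is nonpositive and the second is nonnegative, so both vanish. Then $2r+m=L_\nu(r)\le L_\nu(0)=1$, and $r^2\ge\ell(1-m)\ge2\ell r$.

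For stationary $r$ and $s>r$, direct calculation gives
$$s\big(L_\nu(s)-L_\nu(r)\big)=(s-r)^2-\int_{a>r}(s-a)^+\,d\nu .\tag{3}$$
For (ii), bound the integral below by $\int_E(s-a)\,d\nu$ and take $s=r+\nu(E)/2$. For (iii), take $E=(r,s)$. By (2), the right side of (3) is at least $(s-r-\nu(E)/2)^2$. The strict statements follow in the same way. ∎

Taking $r=0$ shows that $\nu$ deters if and only if $\int(s-a)^+d\nu\le s^2$ for all $s\ge0$. By (2), a deterring belief has mean at least $\frac14$, and every belief on $[\frac14,\infty)$ deters.

### 5.2 The gain from a single signal

Assume $t>0$, and assign to type $a$ the price
$$P(a)=\begin{cases}t/2+a/(2t),&a\le t,\\ 1+t/2,&a>t.\end{cases}$$
Write $X(\nu)=\int_{a\le t}a\,d\nu$ and $M(\nu)=\nu((t,\infty))$. For every belief,
$$\int P\,d\nu=\sqrt{X(\nu)}+M(\nu)+\frac{(\sqrt{X(\nu)}-t)^2}{2t}.\tag{4}$$
Since $X(\mu)=t^2$, we have $\int P\,d\mu=V(\mu)$. Therefore
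$$\Pi(\sigma)-\Pi^{\rm ns}=\phi\,\mathbb E\Big[V(\nu)-\int P\,d\nu\Big].\tag{5}$$
If $r<t$ is stationary for $\nu$, then
$$2t\Big(w_\nu(r)-\int P\,d\nu\Big)=\int_{(r,t]}(2t-a)\,d\nu-(t-r)^2 .\tag{6}$$
We first identify the best deterring signal.

**Lemma 5.3.** *Suppose $b\le\frac14$ and $h>\max\{t,\frac14\}$. The maximum of $W=\int_{a\le b}(2t-a)\,d\nu$ over deterring beliefs on $S$ is $D$. It is attained by a finitely supported belief on $(S\cap(0,b])\cup\{h\}$.*

*Proof.* Let $m=\nu((0,b])$ and $x=\int_{a\le b}a\,d\nu$, so that $W=2tm-x$. Inequality (2) and the lower bound on the mean give
$$m^2/4\le x\le bm,\qquad x\ge mh-e .$$
In particular, $W\le2tm-m^2/4$ and $W\le e+(2t-h)m$. Each belief constructed below deters by Lemma 5.2(iii).

**Case 1: $e\ge b$.** Since $m\le4b\le4t$, the first bound gives $W\le4b(2t-b)$. Equality holds for $4b\,\delta_b+(1-4b)\delta_h$, whose mean is at least $\frac14$.

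**Case 2: $e<b$ and $h\le2t$.** Here $m\le e/(h-b)=m^*$, so the second bound gives $W\le D$. Equality holds for $m^*\delta_b+(1-m^*)\delta_h$. This belief has mean $\frac14$, and $m^*\le4b$ because $4b(h-b)-e=(1-4b)(b-e)\ge0$.

**Case 3: $e<b$ and $h>2t$.** The second bound settles $m\ge m^*$, so consider $m\le m^*$. The second entry in the maximum defining $m^*$, minus the first, equals
$$\frac{4\big(e(b_2-e)-b_1(b_2-b_1)\big)}{h-b_2}=\frac{4(e-b_1)(b_2-b_1-e)}{h-b_2}.\tag{7}$$

Suppose $b_2\le b_1+e$. Then $b_1>0$ and $m^*=4e$, and the first bound gives $W\le4e(2t-e)=D$. To attain it, place mass $4e$ on $\{b_1,b_2\}$ with conditional mean $e$, and place the rest on $h$. The overall mean is $\frac14$. The mass on $b_1$ is at most $4b_1$: this is immediate if $b_1=b_2=e$, and follows from (7) otherwise.

Suppose $b_2>b_1+e$, so that $b_2>2b_1$. By (2), the mass $m_1=\nu((0,b_1])$ is at most $4b_1$, and
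$$x\ge m_1^2/4+(m-m_1)b_2\ge4b_1^2+(m-4b_1)b_2 .$$
At $m=m^*$ the last expression equals $m^*h-e$. Since $b_2<2t$, we get $W\le D$. Equality holds for
$$4b_1\delta_{b_1}+(m^*-4b_1)\delta_{b_2}+(1-m^*)\delta_h .$$
This is a belief because $4b_1\le4e\le m^*\le e/(h-b_2)\le1$. Its mean is $\frac14$. The remaining instance of (2) is $m^*h-e-(m^*)^2/4=(1-m^*)(m^*/4-e)\ge0$. ∎

### 5.3 Proof of Theorem 4.1

For $y\le t$ and $r\ge0$, differentiation shows that $Q(y,r)$ is increasing in $y$ and decreasing in $r$.

**Necessity.** Suppose signaling is beneficial and condition 1 fails. Then $b\le\frac14$. By (5), there is a belief $\nu$ on $S$ with $V(\nu)>\int P\,d\nu$ that gives no mass to $\{t\}\cup[\frac14,t)$. Let $r=T(\nu)$.

**Case 1: $r\ge t$.** Put $m'=\nu((t,r])$. Stationarity gives $r^2\le X(\nu)+rm'$, so $r\le\sqrt{X(\nu)}+m'$. Thus
$$V(\nu)=r+M(\nu)-m'\le\sqrt{X(\nu)}+M(\nu)\le\int P\,d\nu$$
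by (4). This case cannot occur.

**Case 2: $r=0$.** By (6), $\int_{a\le b}(2t-a)\,d\nu>t^2$. Hence $\nu$ has mass below $\frac14$. Its mean is at least $\frac14$, so it also has mass above $\frac14$, and that mass lies above $t$. Lemma 5.3 now gives condition 3.

**Case 3: $0<r<t$.** We prove condition 2. Put $m=\nu((r,\infty))$ and $m_1=\nu((r,t])$. By (6), $m_1>0$. Let $y\le b$ be the conditional mean of $\nu$ on $(r,t]$. Then (6) and (2) give
$$m_1(2t-y)>(t-r)^2,\qquad m_1\le4(y-r),\qquad\text{and hence}\qquad Q(y,r)>0.\tag{8}$$

If $h\le t$, then $m=m_1$ and $r^2\ge\ell(1-4(b-r))$. Hence $r\ge\rho_1\ge\rho$, and $Q(b,\rho)\ge Q(y,r)>0$.

Now let $h>t$. Put $\beta=h-m/4$ and $k=\beta-r$. Applying (2) to $(r,\infty)$ gives $m_1(y-r)+(m-m_1)(h-r)\ge m^2/4$, that is,
$$m_1(h-y)\le4(h-\beta)k .\tag{9}$$
In particular $k>0$. By Lemma 5.2(i), $4\ell^2\le r^2$ and
$$\ell(1-4(h-b))=\ell(1-m)+4\ell(b-\beta)\le r^2+2r(b-\beta)^+ .$$
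Therefore $\rho\le\rho_2\le r+(b-\beta)^+$. If $\beta\ge b$, we again obtain $Q(b,\rho)\ge Q(y,r)>0$.

It remains to treat $\beta<b$. Then $\rho\le b-k$ and $0<k<t$. It suffices to prove $\Phi(b)>0$, where
$$\Phi(u)=Q(u,u-k)=4k(2t-u)-(t-u+k)^2 .$$
The function $\Phi$ is concave, and $\Phi(t)=k(4t-k)>0$. So it is enough to find some $u\le b$ with $\Phi(u)>0$.

- If $y\le\beta$, then $\Phi(\beta)=Q(\beta,r)\ge Q(y,r)>0$.
- If $y>\beta$ and $t-y\le k$, then $\Phi(y)\ge4kt-4k^2>0$.
- If $y>\beta$ and $t-y>k$, we use that $(u+k)^2/u$ is increasing for $u\ge k$, and that $t-\beta+k=t-r$. Together with $h>t$, (8) and (9), this gives
$$(t-y+k)^2\le\frac{t-y}{t-\beta}(t-r)^2\le\frac{h-y}{h-\beta}(t-r)^2<\frac{h-y}{h-\beta}\,m_1(2t-y)\le4k(2t-y).$$
Thus $\Phi(y)>0$.

This proves necessity.

**Sufficiency.** We construct a profitable signal and then show that it can be sent without spoiling the remaining belief.

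*Step 1: There is a belief $\nu$ with bounded density relative to $\mu$, with no mass in some right neighborhood of $t$, and with*
$$\gamma:=V(\nu)-\int P\,d\nu>0 .$$

Under condition 1, take $\mu$ conditioned on $[\frac14,t)$. This belief deters, and $P\le(1+t)/2<1$ on that interval.

Under conditions 2 and 3, we first find a finitely supported belief $\nu_0$ on $S$ and a stationary point $r<t$ such that
$$w_{\nu_0}(r)>\int P\,d\nu_0,\qquad L_{\nu_0}(s)>L_{\nu_0}(r)\quad\text{for all }s>r.\tag{10}$$

Under condition 3, mix the belief of Lemma 5.3 with a small amount of $\delta_h$, and take $r=0$. Since $h>\frac14$, we have $L_{\delta_h}(s)>1$ for all $s>0$. Together with (6), this gives (10).

Under condition 2, we have $b>\rho\ge2\ell$. Put $m_1=4(b-\rho)$ and $m=1-\rho^2/\ell$. Since $2\ell\le\rho\le\rho_1$, we have $m_1\le m$, with equality exactly when $\rho=\rho_1$. Consider
$$(1-m)\delta_\ell+m_1\delta_b+(m-m_1)\delta_h .$$
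The point $\rho$ is stationary for this belief. There are two possibilities.

- Suppose $\rho=\rho_1$. The last term vanishes, and the right side of (6) is $Q(b,\rho)>0$. Decrease $m=m_1$ slightly and put $r=\sqrt{\ell(1-m)}$. The derivative of $r+m/4$ in $m$ is $\frac14-\ell/(2r)$, which is positive because $\rho_1\ge4\ell$. Hence $r+m/4<b$, and (2) is strict.
- Suppose $\rho=\rho_2<\rho_1$. Then $0<m\le4(h-b)$, so $h>b$. Since $t$ is not an atom of $\mu$, this forces $h>t$. The right side of (6) is again $Q(b,\rho)$. Also $h-\rho\ge(m+m_1)/4$, so
$$m_1(b-\rho)+(m-m_1)(h-\rho)\ge m^2/4 .$$
Keep $r=\rho$ and move a little mass from $b$ to $h$. Both instances of (2) become strict.

In either case, Lemma 5.2(iii) gives (10).

Now replace each atom of $\nu_0$ at a point $y\le b$ by the same mass of $\mu$ conditioned on $(y-\eta,y+\eta)\cap(0,t)$. Replace an atom at $h>t$ by the same mass of $\mu$ conditioned on $(h-\eta,h]$. All these sets have positive prior mass. Call the result $\nu_\eta$.

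As $\eta\downarrow0$, we have $\nu_\eta\to\nu_0$ weakly. No mass crosses the jump of $P$, so $\int P\,d\nu_\eta\to\int P\,d\nu_0$. By (10) and the continuity property, $\liminf V(\nu_\eta)\ge w_{\nu_0}(r)$. Taking $\nu=\nu_\eta$ for small $\eta$ completes Step 1. In every case $X(\nu)>0$.

*Step 2: If a belief $\xi$ satisfies $t/2\le T(\xi)\le t$, then*
$$V(\xi)\ge\sqrt{X(\xi)}+M(\xi)\ge\int P\,d\xi-\frac{(X(\xi)-t^2)^2}{2t^3}.\tag{11}$$

With $r=T(\xi)$, stationarity gives $r^2\le X(\xi)\le r^2+t\,\xi((r,t])$. Hence $V(\xi)\ge r+(X(\xi)-r^2)/t+M(\xi)$. The first inequality follows because $\sqrt{X(\xi)}+r\ge t$. The second follows from (4). If $\xi$ is carried by $(0,t]$ and $T(\xi)>t$, then $V(\xi)=\sqrt{X(\xi)}$, so (11) holds in that case too.

*Step 3: The policy.*

First suppose $h\le t$. For small $\varepsilon$, write $\mu=\varepsilon\nu+(1-\varepsilon)\mu_\varepsilon$. Uniqueness of $t$ and the continuity property give $T(\mu_\varepsilon)\to t$. Since $X(\mu_\varepsilon)=t^2+O(\varepsilon)$, (5) and (11) show a gain of at least $\phi(\varepsilon\gamma-O(\varepsilon^2))>0$.

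Now suppose $h>t$. We add a third signal to stop the investment under the remaining belief from rising above $t$. Put $m_0=M(\mu)\in(0,1)$. By the strict form of Lemma 5.2(ii), we can choose $h'$ with $t+m_0/4<h'<h$. For small $\zeta>0$, choose $m'<m_0$ so that
$$\nu'=(1-m')\,\mu(\cdot\mid a<t)+m'\,\mu(\cdot\mid a>h')$$
has $X(\nu')=t^2+\zeta$. For small $\zeta$, the point $r'=\sqrt{t^2+\zeta}$ is stationary for $\nu'$ and satisfies $r'+m'/4<h'$. Lemma 5.2(iii) gives $T(\nu')\le r'$. Thus $V(\nu')\ge r'+m'$, and (11) holds for $\nu'$.

Fix such a $\zeta<2t\gamma$, and put $K=t^2/\zeta$. For small $\varepsilon$, write
$$\mu=\varepsilon\nu+\varepsilon K\nu'+(1-\varepsilon-\varepsilon K)\mu_\varepsilon .$$
Neither $\nu$ nor $\nu'$ has mass just above $t$. The right derivative of $L_\nu+KL_{\nu'}$ at $t$ is
$$1+K-\frac{X(\nu)+K(t^2+\zeta)}{t^2}=-\frac{X(\nu)}{t^2}<0 .$$
This function therefore decreases on a fixed right neighborhood of $t$. Since $t$ minimizes $L_\mu$, we get $L_{\mu_\varepsilon}(s)>L_{\mu_\varepsilon}(t)$ for all $s>t$ in that neighborhood. As $T(\mu_\varepsilon)\to t$, it follows that $t/2\le T(\mu_\varepsilon)\le t$ for small $\varepsilon$. By (5) and (11), the gain is at least
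$$\phi\Big(\varepsilon\big(\gamma-\tfrac{\zeta}{2t}\big)-O(\varepsilon^2)\Big)>0 .$$

**Exceptional costs.** In the original units, minimizing $L_\mu$ means minimizing $\phi\,\mathbb E\min\{1,A/(2B)\}+cB$ over $B$. The minimum is concave in $c$, and each minimizer $B$ is a supergradient. A concave function on an interval has at most countably many kinks. ∎

### 5.4 Proof of Theorem 4.2

For the belief $q$, the function $L_q(s)$ is the minimum of
$$1+s,\qquad q+\frac{(1-q)\ell}{s}+s,\qquad \frac{\bar a(q)}{s}+s .$$
Their least values are $1$, $q+2\sqrt{\ell(1-q)}$ and $2\sqrt{\bar a(q)}$. The first is smallest exactly when $q\ge q_d$. The second is below $1$ exactly when $q<1-4\ell$. For $q>0$, the second is at most the third exactly when $q/4+\sqrt{\ell(1-q)}\le h$. On $[0,1-4\ell]$, the left side of this inequality increases from $\sqrt\ell$ to $\ell+\frac14$, and it equals $\hat h$ at $q_c$. We recover the payoffs of Paarporn et al. [2021]:
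$$V(q)=\begin{cases}q+\sqrt{\ell(1-q)},& q\le q_c\text{ and }q<q_d,\\ \sqrt{\bar a(q)},& q_c<q<q_d,\\ 1,& q\ge q_d.\end{cases}$$
The minimizer is unique when $q<q_d$ and $q\ne q_c$.

In the third case of the theorem, $V=\sqrt{\bar a}$ is concave on $[0,1]$, so signaling is never beneficial. It is also useless when $p\in\{0,1\}$ or $p\ge q_d$. For the remaining priors we apply Theorem 4.1.

**Case 1: $p>q_c$.** Here $t=\sqrt{\bar a(p)}$. Lemma 5.2(i) gives $t>h$, so $b=h$. If $h\ge\frac14$, condition 1 holds. If $\sqrt\ell<h<\frac14$, only condition 2 can hold. In that case $\rho=r_c$ and $q_c=4(h-r_c)$, so
$$Q(h,r_c)=-\big(t^2-2V_ct+\bar a(q_c)\big).$$
We have $V_c>r_c+q_c/2=\sqrt{\bar a(q_c)}$. The two roots in $t$ therefore lie on opposite sides of $\sqrt{\bar a(q_c)}$, which is less than $t$. So condition 2 holds exactly when $t<t_+$.

**Case 2: $p\le q_c$.** Here $t=\sqrt{\ell(1-p)}$ lies in $(2\ell,h)$, and $b=\ell$. Conditions 1 and 2 fail, and so does condition 3 if $h\le\frac14$. If $h>\frac14$, every branch of the definition of $D$ gives $D=\theta(2t-\ell)$. Condition 3 then reads
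$$t^2-2\theta t+\theta\ell<0 .\tag{12}$$
If $\theta<\ell$, this is impossible, and so is $t<r_d$. Otherwise the larger root is $r_d$ and the smaller is at most $\ell$. Thus (12) holds exactly when $t<r_d$, that is, when $p>1-r_d^2/\ell$.

These cases show that signaling is beneficial exactly on $(q_-,q_+)$, except possibly at $p=q_c$ when $q_-<q_c<q_+$.

The optimal payoff is $\phi\operatorname{cav}V(p)$, where $\operatorname{cav}V$ is the least concave majorant of $V$ [Kamenica and Gentzkow, 2011]. Since $V$ is upper semicontinuous, the set $\{\operatorname{cav}V>V\}$ is open. On each of its components, $\operatorname{cav}V$ is the chord of $V$ between the endpoints. If the exceptional point $q_c$ were outside this set, then $(q_-,q_c)$ would be a component. That is impossible, because $V$ is strictly concave on $[q_-,q_c]$.

The set is therefore $(q_-,q_+)$, and splitting $p$ into $q_-$ and $q_+$ is optimal. The stated policy induces this split, and it belongs to $\Sigma_h$ when $q_-=0$.

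Suppose $q_->0$. The line extending the chord dominates $V$, and an optimal policy uses only posteriors at which the line touches $V$. It does not touch at $0$, by strict concavity of $V$ on $[0,q_-]$. Every informative policy in $\Sigma_h$ induces the posterior $0$ with positive probability, so none is optimal. ∎

### 5.5 Proof of Theorem 4.3

The optimality claim is immediate if $\omega^*=1$, so assume $\omega^*<1$.

Say that a belief $\nu$ *conceals* if $r=T(\nu)>0$ and $m=\nu((r,\infty))>0$. For such a belief, let $z^2=r^2/(1-m)$ be the conditional mean below $r$. Lemma 5.2(i) gives $2z\le\sqrt{1-m}<1$. Therefore
$$z-r=\frac{zm}{1+\sqrt{1-m}}<\frac m4 .$$
By (2), the conditional mean above $r$ is at least $r+m/4>z\ge\sqrt\ell$. Hence $h>\sqrt\ell$, and the hypothesis forces $\sqrt\ell\ge z_*$. Every concealing belief thus satisfies
$$z_*\le z<\tfrac12,\qquad m\le1-4z^2,\qquad r+m/4>z .\tag{13}$$
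In particular, it has mass above $\frac14$.

The types in $[\frac14,\infty)$ satisfy (1), so the remainder $\mu-\mu^{\omega^*}$ is carried by $(0,\frac14)$. Once normalized, it neither deters nor conceals. Its payoff is therefore $u$, where $u^2$ is its mean. The threshold policy earns $\phi(\omega^*+(1-\omega^*)u)$, which is the stated amount.

To prove optimality, it suffices to find a price $G$ with
$$\int G\,d\mu=\omega^*+(1-\omega^*)u,\qquad V(\nu)\le\int G\,d\nu\quad\text{for all beliefs }\nu\text{ on }S.\tag{14}$$
Let $\Lambda(a)=u/2+a/(2u)$, and note that $\Lambda(a)\ge\sqrt a$. If $h\ge\frac14$, then $\frac14\le\sqrt\ell\le u<\frac12$, and so $\Lambda(\frac14)<1$.

**Case 1: $h\le\frac14$.** No belief conceals, and only $\delta_{1/4}$ can deter. Every other belief earns the square root of its mean. Taking $G=\Lambda$ below $\frac14$ and $G(\frac14)=1$ gives (14).

**Case 2: $h>\frac14$.** Now $\omega^*>0$. Let $\tau$ be the largest point in the support of the remainder, so that $u^2\le\tau\le\frac14$.

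For each $\omega>\omega^*$, inequality (1) fails at some point of $[\ell,1]$. Passing to a limit as $\omega\downarrow\omega^*$, we obtain $s>0$ with
$$\int(s-a)^+\,d\mu^{\omega^*}=\omega^*s^2 .$$
By (3), $s$ minimizes $L$ for the belief $\mu^{\omega^*}/\omega^*$, so $s\le\frac12$. That belief is carried by $[\tau,\infty)$ and has mass above $\tau$. Hence $s^2<s-\tau$. Define
$$H(a)=1+\lambda\big(s^2-(s-a)^+\big),\qquad \lambda=\frac{1-\Lambda(\tau)}{s-s^2-\tau}>0 .$$
Then $H(\tau)=\Lambda(\tau)$. Every deterring belief has $\int H\,d\nu\ge1$, with equality for $\mu^{\omega^*}/\omega^*$. Set $G=\Lambda$ on $(0,\tau]$ and $G=H$ on $[\tau,\infty)$. This gives the equality in (14).

Next, $1-\Lambda(\tau)\ge\Lambda(\frac14)-\Lambda(\tau)=(\frac14-\tau)/(2u)$, and
$$s^2(\tfrac14-\tau)-\tau(s-s^2-\tau)=(s/2-\tau)^2\ge0 .$$
Consequently $\lambda s^2\ge\tau/(2u)\ge u/2$. Thus $H\ge1+u/2$ on $[s,\infty)$. Since $u\ge\frac14$, this gives $H(\frac12)\ge\Lambda(\frac12)$. The function $H-\Lambda$ is concave and vanishes at $\tau$. Therefore $G\ge H$ everywhere, and $G\ge\Lambda$ on $(0,\frac12]$.

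Fix a belief $\nu$, with $r=T(\nu)\le\frac12$ and $m=\nu((r,\infty))$. If $r=0$, then $\int G\,d\nu\ge\int H\,d\nu\ge1$. If $r>0$ and either $m=0$ or $r\ge s$, then
$$\int G\,d\nu\ge\frac u2+\frac{r^2}{2u}+m\ge r+m=V(\nu).$$

In the remaining case, $\nu$ conceals and $r<s$. Take $z$ as in (13), and put $k=mz/(2(1-z))$. Since $4z^2-8z+1\le0$, we have $k(1-4z^2)\le4z^2m$. With (13), this gives
$$k\le4z^2(k+m),\qquad k\le4z^2\le1-m .\tag{15}$$
Since $2(1-z)(z-\frac14)-z(\frac14-z^2)=f(z)/4\ge0$, we also have
$$k(\tfrac14-z^2)\le m(z-\tfrac14)\le m\big(r+\tfrac m4-\tfrac14\big).\tag{16}$$
The function
$$y\mapsto kz^2+ry+\frac{y^2}{4}-\frac{(k+y)^2}{4(k+m)}$$
is concave because $k+m\le1$. It is nonnegative at $y=0$ by (15) and at $y=m$ by (16). Hence it is nonnegative on $[0,m]$.

By (2), any subset of $(r,\infty)$ of $\nu$-mass $y$ has first moment at least $ry+y^2/4$. Lemma 5.2(iii) therefore shows that the normalization of $k\delta_{z^2}+\nu|_{(r,\infty)}$ deters. On $(0,r]$, both $\Lambda$ and $H$ are affine and lie below $G$. Thus
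$$\begin{aligned}\int G\,d\nu&\ge(1-m-k)\Lambda(z^2)+kH(z^2)+\int_{a>r}H\,d\nu\\&\ge(1-m-k)z+k+m\\&=m+z(1-m/2)\ \ge\ m+z\sqrt{1-m}=V(\nu).\end{aligned}$$
This proves (14).

**The constant.** The condition $c\ge2z_*^2\phi/A_\ell$ says that $\sqrt\ell\ge z_*$. If $h/\ell\le1/z_*$ and $\sqrt\ell<z_*$, then $h<\sqrt\ell$. So the ratio bound implies the hypothesis for every $c$.

Now take two types with $A_\ell/A_h=y<z_*$. Choose $c$ so that $\sqrt\ell$ is slightly larger than $y$. Then $h=\ell/y>\sqrt\ell$, so $q_c>0$. We show that $q_->0$.

If $y<\frac14$, the second case of Theorem 4.2 applies and $q_-=q_c$. If $y\ge\frac14$, we need $r_d<\sqrt\ell$. This holds if the quadratic in (12) is positive at $\sqrt\ell$, that is, if $\theta<\sqrt\ell/(2-\sqrt\ell)$. As $\sqrt\ell\downarrow y$, we have $\theta\to(y-\frac14)/(y-y^2)$. The limiting inequality is $f(y)<0$, which is true.

For $p\in(q_-,q_+)$, no policy in $\Sigma_h$ is then optimal. The threshold policy is either uninformative or in $\Sigma_h$, so it is not optimal either. ∎

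### 5.6 Proof of Proposition 4.4

**(a)** Every belief satisfies $V(\nu)\le\min_sL_\nu(s)\le L_\nu(t)$. Averaging over posteriors gives $\Pi^*/\phi\le L_\mu(t)=V(\mu)+t$. Stationarity gives $t\le V(\mu)$.

For tightness, take two types with $\sqrt\ell<h<\frac14$ and $p>q_c$. A policy in $\Sigma_h$ induces only the posterior $0$ and a posterior at least $p$. At both, $V$ agrees with the concave function $\sqrt{\bar a}$, so $\max_{\Sigma_h}\Pi=\Pi^{\rm ns}$. By Theorem 4.2,
$$\lim_{p\downarrow q_c}\frac{\Pi^*}{\Pi^{\rm ns}}=\frac{r_c+q_c}{r_c+q_c/2}.$$
As $\ell\to0$, we have $r_c\to0$ and $q_c\to4h$, so this ratio tends to $2$.

**(b)** Fix $h<\frac14$ and $0<x<h^2/2$. For $y\in[x,2x]$, put $m_y=4(h-R(y,h))$ and $\nu_y=(1-m_y)\delta_y+m_y\delta_h$. This is the belief $q_c$ for the pair of types $(y,h)$, so $V(\nu_y)=h+\frac34m_y$. Let $\mu=\int\nu_y\,d\xi(y)$ for a probability measure $\xi$ on $[x,2x]$. Announcing $y$ earns $\phi(h+\frac34\mu(\{h\}))$.

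Let $\nu$ be any belief on $S$, with $m=\nu(\{h\})$ and $r=T(\nu)$. It does not deter, so $r\ge2x$. If $r\ge h$ or $m=0$, then
$$V(\nu)=r\le\sqrt{2x+mh}<h+\tfrac34m .$$
Otherwise (2) gives $r\le h-m/4$, and so $V(\nu)=r+m\le h+\frac34m$. Announcing $y$ is therefore optimal. Moreover, every optimal policy has $r=h-m/4$ at almost every posterior.

At such a posterior, let $\bar y$ be the conditional mean on $[x,2x]$, and let $o=m/(1-m)$. Then
$$\bar y=\frac{(h-m/4)^2}{1-m}=e^2(1+o)+\frac e2+\frac1{16(1+o)} .$$
On the relevant range $m<4h$, this is strictly decreasing and strictly convex in $o$. Its inverse $o=g(\bar y)$ is therefore strictly convex. For any optimal policy, Jensen's inequality gives
$$\mu(\{h\})=\mathbb E\big[(1-m)g(\bar y)\big]\le\int_{[x,2x]}g\,d\mu=\int m_y\,d\xi(y)=\mu(\{h\}).$$
Equality forces almost every posterior to contain just one type from $[x,2x]$. Taking $\xi$ supported on $N-1$ points, or atomless, proves the two claims. ∎

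## 6. Conclusion

We studied signaling in General Lotto games with no restriction on policies, for priors with compact support in $(0,\infty)$. Three explicit conditions decide whether signaling helps whenever the adversary's optimal investment under the prior is unique. We found optimal policies for every two-type instance, and for any number of types when the budget ratio is at most $3.526\ldots$ or investment is sufficiently costly. Beyond that ratio, feigning weakness can be strictly better than every policy in which the strong type reports truthfully.

Two questions remain open for three or more types. One is the benefit criterion at the countably many costs where the adversary is indifferent, outside the range of Theorem 4.3. The other is a general formula for the optimal policy when budgets are widely spread. Proposition 4.4 shows that such a formula must allow arbitrarily many signals.
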